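\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\htr}{\widehat{\operatorname{tr}}}
\newcommand{\nnz}{\operatorname{nnz}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bPi}{\mathbf{\Pi}}
\newcommand{\bPsi}{\mathbf{\Psi}}
\newcommand{\bSigma}{\mathbf{\Sigma}}
\newcommand{\HR}{\mathcal{H}(\bR)}
\newcommand{\hHR}{\widehat{\mathcal{H}}(\bR)}

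\begin{document}

\title{A Simpler Analysis of Randomized Estimators for the\\
Von Neumann Entropy of Density Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \textit{von Neumann entropy} of a large density matrix can be estimated
without computing its eigenvalues. Kontopoulou, Dexter, Szpankowski, Grama, and
Drineas proved a relative-error guarantee for an algorithm that combines the
power method, a Taylor series, and a randomized trace estimator. Their proof
imports two probabilistic results, one for the power method and one for the
trace estimator. We show that one suffices: the starting vectors of the power
method already form a trace estimator for a power of the matrix. The whole
theorem then follows from one short tail bound, which we prove and use twice,
and one scalar inequality. We also give short proofs of their Chebyshev and
random projection theorems, with better bounds. The same proofs cover Hermitian
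matrices.
\end{abstract}

\section{Introduction}

Entropy measures how far a quantum state is from being pure. In finite
dimensions a state is a \textit{density matrix}, that is, an $n\times n$
positive semidefinite matrix $\bR$ of trace one. If $p_1\ge\dots\ge p_n$ are its
eigenvalues, its von Neumann entropy is
\[
\HR=\sum_{i=1}^n\eta(p_i),\qquad \eta(x)=x\ln(1/x),\quad \eta(0)=0.
\]
Diagonalizing $\bR$ is out of reach when $n$ is large. Kontopoulou et
al.~\cite{KDSGD} therefore analyzed three randomized estimators, based on Taylor
series, Chebyshev polynomials, and random projections. Our aim is to prove their
guarantees with as little machinery as possible. We take the Taylor series
guarantee~\cite[Theorem 2]{KDSGD} as the main theorem. Its complete proof
consists of Lemma~\ref{lem:trace} and Section~\ref{sec:taylorproof}; the later
sections treat the other estimators.

\subsection{Background}

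Matrices are real unless we say otherwise. We assume $n\ge2$, $0<\epsilon<1$,
and $0<\delta<1/2$; for larger $\delta$, success with probability $1-2\delta$ is
an empty claim. Running times count arithmetic operations, and $\nnz(\bR)$ is
the number of non-zero entries of $\bR$. A \textit{Gaussian vector} has
independent standard normal entries, and a \textit{sign vector} has independent
uniform $\pm1$ entries.

\subsection{Trace estimators}

Given independent vectors $\bz_1,\dots,\bz_s\in\mathbb{R}^n$, either all
Gaussian or all sign vectors, write
\[
\htr_s(\bA)=\frac1s\sum_{i=1}^s\bz_i^T\bA\bz_i .
\]

\begin{lemma}\label{lem:trace}
If $\bA$ is positive semidefinite, then each of the events
$\htr_s(\bA)>(1+\epsilon)\tr\bA$ and $\htr_s(\bA)<(1-\epsilon)\tr\bA$ has
probability at most $e^{-s\epsilon^2/20}$.
\end{lemma}

\begin{proof}
We may assume $\tr\bA=1$. By the spectral theorem, $Y=\bz_1^T\bA\bz_1$ is a
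convex combination of variables $(\bv^T\bz_1)^2$ with $\|\bv\|_2=1$. Each has
mean one and $k$-th moment at most $1\cdot3\cdots(2k-1)$. For Gaussian vectors
this is an equality. For sign vectors, expand $(\bv^T\bz_1)^{2k}$: only the
monomials with all exponents even have non-zero mean, and each such mean is at
most its Gaussian value. By convexity,
\begin{equation}\label{eq:moments}
\Ex Y=1,\qquad \Ex Y^k\le 1\cdot3\cdots(2k-1)\le 2^kk!.
\end{equation}
So for $|\lambda|\le1/10$,
\[
\Ex e^{\lambda Y}\le 1+\lambda+\sum_{k\ge2}|2\lambda|^k
\le 1+\lambda+5\lambda^2\le e^{\lambda+5\lambda^2}.
\]
Independence gives $\Ex e^{\lambda s(\htr_s(\bA)-1)}\le e^{5s\lambda^2}$.
Markov's inequality with $\lambda=\pm\epsilon/10$ bounds each probability by
$e^{s\epsilon^2/20-s\epsilon^2/10}$.
\end{proof}

\subsection{Our contributions}

The proof of the main theorem in~\cite{KDSGD} has three separate parts.
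\begin{enumerate}
\item A guarantee for the power method, imported from~\cite{BDKKZ,Trevisan}. It
is proved by an anti-concentration bound for the overlap with the top
eigenvector, a splitting of the spectrum at a threshold, and amplification over
independent trials.
\item A tail bound for the Gaussian trace estimator, imported from~\cite{AT}.
\item A bound on the tail of a matrix power series, by von Neumann's trace
inequality.
\end{enumerate}
Our main observation is that the first part needs no probabilistic argument of
its own. If $\tilde p_1$ is the largest Rayleigh quotient after $t$ steps from
$q$ sign vectors, then those same vectors always satisfy
\[
n\,\tilde p_1^{\,2t}\ \ge\ \htr_q(\bR^{2t}).
\]
Lemma~\ref{lem:trace} thus does the work of both imported results, and all three
steps of the first part disappear. The third part becomes a one-line inequality
between numbers. We do not invoke any lemma from the literature on these
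algorithms.

For the Chebyshev estimator (Section~\ref{sec:cheb}) we again work one
eigenvalue at a time. This yields accuracy and positive semidefiniteness in a
single step, and lowers the required degree by a factor of order $\ell^{-1/2}$,
where $\ell$ is a lower bound on the spectrum. For the random projection
estimator (Section~\ref{sec:rp}), the product rule for $\eta$ improves the error
from $\sqrt\epsilon\,\HR+\sqrt{3/2}\,\epsilon$ to $\epsilon\HR+\epsilon/2$.

\subsection{Prior work}

All algorithms below are those of~\cite{KDSGD}. Their Taylor series analysis
follows the log-determinant analysis of Boutsidis et al.~\cite{BDKKZ}, and our
eqn.~(\ref{eq:scalar}) is the scalar form of the tail estimate in both papers.
We know of no later paper that reproves the main theorem. The shortest proof we
can assemble from the literature replaces~\cite{AT} by the analysis of
Roosta-Khorasani and Ascher~\cite{RA}, and it still has all three parts above.

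Lemma~\ref{lem:trace} is not new:~\cite{RA} has it with better constants, by
separate arguments for the two distributions. Our proof combines their convexity
step, the Khintchine comparison of sign and Gaussian moments (as used by
Achlioptas~\cite{Ach}), and Bernstein's method of summing moments.

Gap-free bounds for the randomly started power method appear
in~\cite{KW,MI,Trevisan}; see~\cite[Proposition 3]{HMWW} for a recent treatment
of Hermitian matrices. The ideas closest to ours are Dixon's estimate of the top
eigenvalue by $(\bx^T\bA^k\bx)^{1/k}$ for a random unit vector~\cite{Dixon}, and
the estimation of Schatten norms by sampling, surveyed in~\cite{MT}. The
monotonicity of the quotients in Lemma~\ref{lem:power} is classical and goes
back to Schwarz. We have not seen these ideas used to deduce the power method
lemma of~\cite{BDKKZ,KDSGD} from the trace estimation bound.

The Chebyshev expansion in Lemma~\ref{lem:cheb} and its telescoping error bound
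are due to Wihler, Bessire, and Stefanov~\cite{WBS}. The second moment argument
in Lemma~\ref{lem:embed} is that of~\cite{MM,NN} for the transform of~\cite{CW}.
That a subspace embedding preserves singular values is shown in~\cite{GPW}, and
directly from the min-max principle in~\cite[Lemma 5.3]{MG}.

\section{The estimator via Taylor series}\label{sec:taylor}

This estimator finds an upper bound $u$ for the spectrum and expands the
logarithm around $u$.

\subsection{Algorithm and Main Theorem}

\begin{algorithm}[H]
\caption{The Taylor series estimator of~\cite{KDSGD}.}\label{alg:taylor}
\begin{algorithmic}[1]
\STATE \textbf{INPUT:} a positive definite density matrix $\bR$, parameters
$\epsilon,\delta$, and a number of terms $m$.
\STATE With $t=\lceil\ln\sqrt{4n}\,\rceil$ and $q=\lceil36\ln(1/\delta)\rceil$,
run $t$ steps of the power method from independent sign vectors
$\bx_1,\dots,\bx_q$ and keep the largest Rayleigh quotient,
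\[
\tilde p_1=\max_{1\le j\le q}\frac{\bx_j^T\bR^{2t+1}\bx_j}{\bx_j^T\bR^{2t}\bx_j}.
\]
\STATE Put $u=\min\{1,6\tilde p_1\}$.
\STATE Draw $s=\lceil20\ln(2/\delta)/\epsilon^2\rceil$ fresh independent
Gaussian vectors $\bg_1,\dots,\bg_s$.
\STATE \textbf{OUTPUT:} $\hHR=\ln(1/u)+\htr_s(\bA)$, computed with the $\bg_i$,
where $\bA=\sum_{k=1}^m\bR(\bI-\bR/u)^k/k$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[{\cite[Theorem 2]{KDSGD}}]\label{thm:taylor}
Suppose that every eigenvalue of the density matrix $\bR$ is at least $\ell>0$,
and take $m=\lceil(u/\ell)\ln(1/\epsilon)\rceil$. With probability at least
$1-2\delta$, the output of Algorithm~\ref{alg:taylor} satisfies
\[
\bigl|\hHR-\HR\bigr|\le2\epsilon\,\HR .
\]
The running time is
\[
\OO\left(\left(\frac u\ell\cdot\frac{\ln(1/\epsilon)}{\epsilon^2}+\ln n\right)
\ln(1/\delta)\,\nnz(\bR)\right).
\]
\end{theorem}

The values of $u$, $m$, and $s$, the error, and the success probability are
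exactly those of~\cite{KDSGD}. The algorithm there asks only for $t=\OO(\ln n)$
and $q=\OO(\ln(1/\delta))$. The appendix of that paper uses the same $t$ as ours
and a smaller constant in $q$; Appendix~\ref{app:power} covers that choice too.
Since $\tilde p_1$ is a Rayleigh quotient, we always have $\ell\le u\le6p_1$.

\subsection{Proof of Theorem~\ref{thm:taylor}}\label{sec:taylorproof}

\begin{lemma}\label{lem:power}
With probability at least $1-\delta$, we have $p_1\le u$.
\end{lemma}

\begin{proof}
Fix $j$ and let $M_k=\bx_j^T\bR^k\bx_j>0$. By Cauchy--Schwarz,
$M_k^2\le M_{k-1}M_{k+1}$, so the quotients $M_{k+1}/M_k$ are non-decreasing.
Those with $k\le2t$ are therefore at most $\tilde p_1$, and $M_0=n$ gives
$M_{2t}\le n\tilde p_1^{\,2t}$. Average over $j$ and apply
Lemma~\ref{lem:trace} with accuracy $3/4$. Except with probability
$e^{-9q/320}\le\delta$,
\begin{equation}\label{eq:power}
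n\,\tilde p_1^{\,2t}\ \ge\ \htr_q(\bR^{2t})\ \ge\ \tfrac14\tr\bR^{2t}
\ \ge\ \tfrac14\,p_1^{2t}.
\end{equation}
Since $4n\le e^{2t}$, this gives $p_1\le e\tilde p_1\le6\tilde p_1$. Also
$p_1\le1$.
\end{proof}

Condition on sign vectors for which $p_1\le u$; this fixes $u$, $m$, and $\bA$.
Let $p$ be an eigenvalue of $\bR$ and put $c=1-p/u\in[0,1)$. Then
$c^m\le e^{-m\ell/u}\le\epsilon$ and $\ln(u/p)=\sum_{k\ge1}c^k/k$, so
\begin{equation}\label{eq:scalar}
0\ \le\ \ln\frac up-\sum_{k=1}^m\frac{c^k}{k}
\ =\ c^m\sum_{k\ge1}\frac{c^k}{k+m}\ \le\ \epsilon\ln\frac up .
\end{equation}
The corresponding eigenvalue of $\bA$ is $p\sum_{k=1}^mc^k/k\ge0$. Hence $\bA$
is positive semidefinite and $(1-\epsilon)K\le\tr\bA\le K$, where
\[
K=\sum_{i=1}^np_i\ln\frac u{p_i}=\HR-\ln\frac1u\le\HR .
\]
By Lemma~\ref{lem:trace}, with probability at least $1-\delta$ over the Gaussian
vectors, $(1-\epsilon)^2K\le\htr_s(\bA)\le(1+\epsilon)K$. In that case
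\[
\bigl|\hHR-\HR\bigr|=\bigl|\htr_s(\bA)-K\bigr|\le2\epsilon K\le2\epsilon\,\HR .
\]
The two failure probabilities add up to at most $2\delta$.

The algorithm multiplies $\bR$ by a vector $\OO(qt+sm)$ times. Each product,
with the accompanying vector operations, costs $\OO(\nnz(\bR))$, because the $n$
diagonal entries of $\bR$ are positive. This gives the running time. \qed

\section{The estimator via Chebyshev polynomials}\label{sec:cheb}

The second estimator uses the same random vectors and a different polynomial.

\subsection{Algorithm and Main Theorem}

Let $T_w(\cos\theta)=\cos w\theta$ be the Chebyshev polynomials, and define
$f_m(x)=\sum_{w=0}^m\alpha_wT_w(2x/u-1)$ with
\[
\alpha_0=\frac u2\Bigl(\ln\frac u4+1\Bigr),\qquad
\alpha_1=\frac u2\Bigl(\ln\frac u4+\frac32\Bigr),\qquad
\alpha_w=\frac{(-1)^wu}{w^3-w}\quad(w\ge2).
\]
The \textit{Chebyshev estimator} is Algorithm~\ref{alg:taylor} with the output
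changed to $\hHR=\htr_s(-f_m(\bR))$.

\begin{theorem}\label{thm:cheb}
Suppose that every eigenvalue of the density matrix $\bR$ is at least $\ell>0$,
and take an integer $m\ge\sqrt{u/(2\epsilon\ell\ln2)}$. With probability at
least $1-2\delta$, the Chebyshev estimator satisfies
\[
\bigl|\hHR-\HR\bigr|\le3\epsilon\,\HR .
\]
For the least such $m$, the running time is
$\OO\bigl((\sqrt{u/\ell}\;\epsilon^{-2.5}+\ln n)\ln(1/\delta)\,\nnz(\bR)\bigr)$.
\end{theorem}

Theorem 4 of~\cite{KDSGD} has $\ln(1/(1-\ell))$ in place of $\ln2$ in the
degree, which we understand to be rounded up. Since $\ell\le1/n\le1/2$, that
degree is at least ours, and that theorem follows.

\subsection{Proof of Theorem~\ref{thm:cheb}}

\begin{lemma}[\cite{WBS}]\label{lem:cheb}
For $0<x\le u$ and $m\ge1$, we have $|x\ln x-f_m(x)|\le u/(2m(m+1))$.
\end{lemma}

\begin{proof}
Write $x=\frac u2(1+\cos\theta)=\frac u4|1+e^{i\theta}|^2$ with
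$0\le\theta<\pi$. The series for $\ln(1+z)$ is valid at $z=e^{i\theta}\ne-1$,
and its real part gives
\[
x\ln x=\frac u2(1+\cos\theta)
\Bigl(\ln\frac u4+2\sum_{k\ge1}\frac{(-1)^{k+1}}k\cos k\theta\Bigr).
\]
Expand using $2\cos\theta\cos k\theta=\cos(k-1)\theta+\cos(k+1)\theta$.
Collecting terms changes the $N$-th partial sum by only $\OO(1/N)$. The constant
term is $\alpha_0$, the coefficient of $\cos\theta$ is $\alpha_1$, and for
$w\ge2$ the coefficient of $\cos w\theta$ is
$\frac u2(-1)^w\bigl(\frac1{w-1}-\frac2w+\frac1{w+1}\bigr)=\alpha_w$. So the
error is at most $\sum_{w>m}|\alpha_w|$, which telescopes to $u/(2m(m+1))$.
\end{proof}

Condition on $p_1\le u$, using Lemma~\ref{lem:power}. Every eigenvalue $p$ lies
in $[\ell,1-\ell]$. The concave function $\eta$ lies above its chords over
$[0,\frac12]$ and $[\frac12,1]$, so $\eta(p)\ge\min\{p,1-p\}\ln2\ge\ell\ln2$.
Therefore
\[
|-f_m(p)-\eta(p)|\le\frac u{2m^2}\le\epsilon\ell\ln2\le\epsilon\,\eta(p).
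\]
Thus $-f_m(\bR)$ is positive semidefinite, with trace between $(1-\epsilon)\HR$
and $(1+\epsilon)\HR$. By Lemma~\ref{lem:trace}, with probability at least
$1-\delta$ the output lies between $(1-\epsilon)^2\HR$ and $(1+\epsilon)^2\HR$,
hence within $3\epsilon\HR$ of $\HR$. The recurrence
$T_{w+1}(y)=2yT_w(y)-T_{w-1}(y)$ computes each $f_m(\bR)\bg_i$ with $m$ products
by $\bR$, so the cost is again $\OO((qt+sm)\nnz(\bR))$. \qed

\subsection{A comparison with the results of~\cite{WBS,BRS}}

In~\cite{WBS} the coefficients $\alpha_w$ are found by writing them as integrals
and applying the residue theorem. Here they are read off from the logarithmic
series. Benzi, Rinelli, and Simunec~\cite[Theorem 2.2]{BRS} obtain geometric
convergence for the best polynomial approximation on $[\ell,u]$. That is a
different polynomial from $f_m$, whose coefficients do not depend on $\ell$.

\section{Hermitian density matrices}\label{sec:herm}

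Let $\bA$ be Hermitian positive semidefinite. For real $\bz$ we have
$\bz^T\bA\bz=\bz^T(\operatorname{Re}\bA)\bz$. So $\operatorname{Re}\bA$ is real
symmetric and positive semidefinite, with the same trace and the same trace
estimates as $\bA$, and Lemma~\ref{lem:trace} holds for $\bA$. The remaining
steps use only Cauchy--Schwarz and the eigenvalues of $\bR$. Hence
Theorems~\ref{thm:taylor} and~\ref{thm:cheb} hold for Hermitian $\bR$, with the
same real random vectors.

Setting $u=1$ and skipping the power method leaves failure probability $\delta$
and cost $\OO(sm\nnz(\bR))$. This recovers Theorems 8 and 9 of~\cite{KDSGD},
which treat only that choice of $u$.

\section{The estimator via random projections}\label{sec:rp}

The last estimator is meant for matrices of low rank and needs no lower bound on
the eigenvalues.

\subsection{Algorithm and Main Theorem}

Let $\bR$ have rank at most $k\le n$. The \textit{projection estimator} draws a
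random matrix $\bPi\in\mathbb{R}^{n\times s}$, computes the $k$ largest singular
values $\tilde p_1\ge\dots\ge\tilde p_k$ of $\bR\bPi$, and returns
$\hHR=\sum_{i=1}^k\eta(\tilde p_i)$.

\begin{theorem}\label{thm:rp}
Let $\bPi$ be either matrix of Section~\ref{sec:pi}, with
$s=\lceil20k^2/\epsilon^2\rceil$. With probability at least $0.9$,
\[
|\tilde p_i^{\,2}-p_i^2|\le\epsilon p_i^2\quad(1\le i\le k)
\qquad\text{and}\qquad
\bigl|\hHR-\HR\bigr|\le\epsilon\,\HR+\frac\epsilon2 .
\]
With the input-sparsity transform, the running time is
$\OO(\nnz(\bR)+nk^4/\epsilon^4)$.
\end{theorem}

This sharpens the entropy bound of~\cite[Theorem 10]{KDSGD} at the same running
time. For the Hadamard transform,~\cite{KDSGD} quotes the width
$s=\OO((k+\log n)\log k/\epsilon^2)$ from earlier work such as~\cite{Tropp}. We
do not reprove that embedding result, which is not used in the running time
bound. Section~\ref{sec:rpproof} applies to any $\bPi$ that satisfies the
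conclusion of Lemma~\ref{lem:embed}.

\subsection{Two constructions for the projection}\label{sec:pi}

Both constructions have the form $\bPi=\bD\bS$, where $\bD$ is diagonal with
independent uniform signs $d_i$ and $\bS$ is independent of $\bD$. In the
\textit{input-sparsity transform}, the rows of $\bS$ are independent, uniformly
chosen standard basis vectors of $\mathbb{R}^s$. In the \textit{subsampled
Hadamard transform}, the columns of $\sqrt s\,\bS$ are independent, uniformly
chosen columns of an $n\times n$ Hadamard matrix with entries $\pm1$.

In both cases $\bG=\bS\bS^T$ has unit diagonal and $\Ex G_{ij}^2=1/s$ for
$i\ne j$. Indeed, $G_{ij}$ is the indicator of an event of probability $1/s$ in
the first case, and the average of $s$ independent uniform signs in the second.

\begin{lemma}\label{lem:embed}
Let $\bPsi$ be an $n\times k$ matrix with orthonormal columns and let
$s\ge20k^2/\epsilon^2$. With probability at least $0.9$, the matrix
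$\bE=\bPsi^T\bPi\bPi^T\bPsi-\bI$ satisfies $\|\bE\|_2\le\epsilon$.
\end{lemma}

\begin{proof}
If $\br_i$ are the rows of $\bPsi$, then
$\bE=\sum_{i<j}d_id_jG_{ij}(\br_i^T\br_j+\br_j^T\br_i)$. The variables $d_id_j$,
$i<j$, are orthonormal and independent of $\bG$, and $\sum_i\|\br_i\|_2^2=k$. So
\[
\Ex\|\bE\|_F^2\le\frac4s\sum_{i<j}\|\br_i\|_2^2\|\br_j\|_2^2
\le\frac{2k^2}s\le\frac{\epsilon^2}{10}.
\]
Now use $\|\bE\|_2\le\|\bE\|_F$ and Markov's inequality.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rp}}\label{sec:rpproof}

Write $\bR=\bPsi\bSigma\bPsi^T$, where $\bPsi$ has orthonormal columns and
$\bSigma=\operatorname{diag}(p_1,\dots,p_k)$, and suppose that
$\|\bE\|_2\le\epsilon$. The numbers $\tilde p_i^{\,2}$ are the eigenvalues of
$\bSigma(\bI+\bE)\bSigma$, and
\[
(1-\epsilon)\bSigma^2\preceq\bSigma(\bI+\bE)\bSigma\preceq(1+\epsilon)\bSigma^2 .
\]
By the min-max principle, $\tilde p_i=a_ip_i$ with $a_i>0$ and
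$|a_i^2-1|\le\epsilon$ (take $a_i=1$ if $p_i=0$). This is the first claim. The
product rule $\eta(ap)=a\eta(p)+p\eta(a)$ gives
\[
\hHR-\HR=\sum_{i=1}^k(a_i-1)\,\eta(p_i)+\sum_{i=1}^kp_i\,\eta(a_i).
\]
Here $|a_i-1|\le|a_i^2-1|\le\epsilon$. Also $|y|\le|\sinh y|$ at $y=\ln a_i$
gives $|\eta(a_i)|\le|a_i^2-1|/2\le\epsilon/2$. The second claim follows. With
the input-sparsity transform, forming $\bR\bPi$ costs $\OO(\nnz(\bR)+ns)$, and
its singular values cost $\OO(ns^2)$ in the usual operation count. \qed

\subsection{The Hermitian case}

Theorem~\ref{thm:rp} also holds for Hermitian $\bR$, a case left open
in~\cite{KDSGD}. Keep $\bPi$ real, and replace the transposes of $\bPsi$ and
$\br_i$ by conjugate transposes in the last two proofs.

\section{Conclusions and open problems}

One tail bound accounts for all the randomness in the two polynomial estimators.
Applied to $\bR^{2t}$, it shows that $u$ bounds the spectrum; applied to a
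polynomial in $\bR$, it shows that the estimate is accurate.
Lemma~\ref{lem:power} uses the trace of $\bR$ only to get $p_1\le1$, so the same
argument also replaces the power method analysis in the log-determinant
algorithm of~\cite{BDKKZ}.

Our proof needs fresh vectors for the second application, because the polynomial
depends on $u$. It would be interesting to know whether the same constants hold
when one set of sign vectors serves both stages, so that the stages can share
their matrix-vector products.

\appendix
\section{The constant in the power method}\label{app:power}

Nothing above depends on this appendix. Lemma 14 of~\cite{KDSGD} takes
$q=\lceil4.82\ln(1/\delta)\rceil$, and Lemma~\ref{lem:power} holds for that
value as well, by the Paley--Zygmund step used in~\cite{Trevisan}. Let
$Y_j=\bx_j^T\bR^{2t}\bx_j/\tr\bR^{2t}$. By eqn.~(\ref{eq:moments}), $\Ex Y_j=1$
and $\Ex Y_j^2\le3$, so Cauchy--Schwarz gives
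\[
\tfrac34\le\Ex\bigl[Y_j\mathbf{1}_{\{Y_j\ge1/4\}}\bigr]
\le\sqrt{3\Pr(Y_j\ge1/4)} .
\]
Hence some $Y_j$ is at least $1/4$, except with probability at most
$(13/16)^q\le\delta$. For that $j$, eqn.~(\ref{eq:power}) holds with
$\bx_j^T\bR^{2t}\bx_j$ in place of $\htr_q(\bR^{2t})$, and $p_1\le u$ follows as
before.

\end{document}
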